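# Exact density limit for $\ell_2-\ell_0$ minimization in single-molecule localization microscopy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many molecules per unit area can be localized from one microscope image at high signal-to-noise ratio. The molecules form a Poisson process and have unknown intensities. No grid and no separation are imposed on them. The critical density is one third of a molecule per pixel for a Gaussian point spread function of any width, and $4\pi\,\mathrm{NA}^2/(3\lambda_{\rm em}^2)$ for a circular pupil. Below it, the global minimizers of the constrained and penalized $\ell_2-\ell_0$ problems, and of their exact biconvex reformulations, localize all but an arbitrarily small fraction of the molecules. Their error is proportional to the noise level, uniformly in the size of the field of view. Above it, the Jaccard index of every estimator tends to zero when the tolerance is any positive power of the noise level. The results hold in every dimension, and the limit is reached in time linear in the number of pixels.

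## 1 Introduction

In single-molecule localization microscopy (SMLM), each frame $d$ is a blurred, pixelated and noisy image of a set of fluorescent molecules. Activating more molecules per frame shortens the acquisition, but makes their images overlap. A common approach represents the molecules by a vector $x\ge0$ on a grid $L$ times finer than the pixels and solves one of the problems

$$\min_{x\ge 0}\ \tfrac12\|Ax-d\|^2+\lambda\|x\|_0, \tag{P}$$

$$\min_{x\ge 0}\ \tfrac12\|Ax-d\|^2\quad\text{s.t. }\|x\|_0\le k. \tag{C}$$

Building on [2], Bechensteen, Blanc-Féraud and Aubert [1] reformulate both problems exactly with the biconvex function

$$G_\rho(x,u)=\tfrac12\|Ax-d\|^2+\Psi(u)+\rho\,(\|x\|_1-\langle x,u\rangle),\qquad x\ge0,\ \ \|u\|_\infty\le1 .$$

Here $\Psi(u)$ is $\lambda\|u\|_1$ for (P) and the indicator function of $\{\|u\|_1\le k\}$ for (C). They apply it to high-density frames and score the results by the Jaccard index [3].

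This leaves a basic question open: up to what density are these minimizers close to the molecules, and can another method go further? Three lines of work bear on it.

**Convex relaxations and subspace methods.** The guarantees of [4, 5] require a minimum separation. For positive sources, Morgenshtern and Candès [6] allow a union of $r$ separated sets, with noise amplified by the power $2r$ of the super-resolution factor; see also [7]. For a Poisson source, $r$ grows without bound with the field of view. Eftekhari, Bendory and Tang [8] need no separation, but use $(2k+1)^2$ samples for $k$ molecules. Clusters of bounded size are analyzed in [9, 10].

**Generic identifiability.** Without noise, Prony's method reaches the parameter count in dimension one [11]. In dimension two, generic sources are identifiable by linear algebra up to about one source per four samples [12]. For moments of bounded total degree, algebraic geometry gives generic uniqueness below the parameter count, with a short list of exceptions [13, 14]. These theorems give no control of the conditioning as the number of sources grows.

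**Information-theoretic limits.** Sharp thresholds for stable recovery [15] and all-or-nothing transitions [16] are known for random or freely designed measurement matrices. In SMLM the operator is a fixed convolution. Small [17] bounds acquisition rates in terms of the ability of an algorithm to reject overlapping images.

**Contribution:** We prove that the critical density in dimension $D$ is

$$\alpha_c=\frac{b}{D+1},$$

where $b$ is the volume of the frequency band that reaches the pixels. Theorem 1 gives stable localization below $\alpha_c$ for every sparse candidate that fits the data. Theorem 2 shows that every estimator fails above $\alpha_c$. Parameter counting suggests this value, but we know of no earlier proof that it can be reached stably in dimension $D\ge2$. Section 3 deduces the result for (P), (C) and $G_\rho$, and gives a linear-time algorithm. Section 4 treats 2D microscopy and photon noise.

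Several ideas are borrowed. The trace comparison in Lemma 1 goes back to Landau [18]. Products of low-frequency certificates are used in [6], and the periodic entire extension of Gaussian sums in [19]. Lemma 4 is a metric-entropy version of the argument that deduces identifiability from Terracini's lemma [13, 14].

**Notations:**

- $p=D+1$ is the number of parameters of a molecule.
- The pixels are $Q_n=n+[0,1)^D$, $n\in\mathbb Z^D$. The field of view is $\Omega=[0,M)^D$. We set $\Lambda=\Omega\cap\mathbb Z^D$ and $m=M^D$.
- The image of a finite measure $\xi$ is $(A\xi)_n=\int h(n-t)\,d\xi(t)$, where $h$ is the point spread function. For images, $\|\cdot\|_\Lambda$ is the $\ell_2$-norm over $\Lambda$ and $\|\cdot\|_1$ is the $\ell_1$-norm over $\mathbb Z^D$.
- A *candidate* $\nu$ is a finite positive combination of Dirac masses in $\Omega$, and $\|\nu\|_0$ is its number of atoms.
- The *$j$-jet* of a function at $t$ is the list of its derivatives of order at most $j$. The function is *flat* at $t$ if its 1-jet vanishes there.
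- "W.h.p." means with probability tending to one as $M\to\infty$, all other parameters being fixed.
- Constants $C$ may change from line to line and depend on parameters already fixed. They never depend on $M$, on the noise level $s$, or on the scales $r,\varepsilon$.

## 2 Exact density limit

We consider two types of point spread function, with $\hat h(\zeta)=\int h(t)e^{-2\pi it\cdot\zeta}dt$.

- **(G)** $h(t)=e^{-|t|^2/2\sigma^2}$ for some $\sigma>0$. We set $b=1$.
- **(B)** $h$ is continuous, integrable, nonnegative, and positive on $[-1,1]^D$. The set $U=\{\hat h\ne0\}$ is a convex subset of $(-\frac12,\frac12)^D$. We set $b=|U|$.

The molecules form a Poisson process $S$ of density $\alpha>0$ on $\mathbb R^D$. Their intensities $a_t$ are independent marks with a common bounded density on $(0,1]$. The source is

$$\mu=\sum_{t\in S\cap\Omega}a_t\delta_t .$$

Let $CR_\tau$ be the size of the largest one-to-one matching between atoms of $\mu$ and atoms of $\nu$ at distance at most $\tau$. The Jaccard index at tolerance $\tau$ is

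$$\mathrm{Jac}_\tau(\mu,\nu)=\frac{CR_\tau}{\|\mu\|_0+\|\nu\|_0-CR_\tau}.$$

### 2.1 Below the limit

**Theorem 1 (Stable localization).** *Let $\alpha<b/(D+1)$ and $\delta>0$. There are $C,\gamma,s_0>0$ such that, for each $s\in(0,s_0]$, the following holds w.h.p. Every candidate $\nu$ with*

$$\|\nu\|_0\le(\alpha+\gamma)m,\qquad \|A(\nu-\mu)\|_\Lambda\le s\sqrt m \tag{1}$$

*satisfies $\mathrm{Jac}_{Cs}(\mu,\nu)\ge1-\delta$. This remains true if matched atoms must also have intensities within $Cs$ of each other.*

The proof rests on four lemmas. We first describe two tools, whose properties are proved in the Appendix.

**Test functions.** In case (G), let $B=[-\frac12,\frac12]^D$. In case (B), let $B\subset U$ be a compact convex symmetric neighborhood of $0$ with $|B|>p\alpha$. Let $H$ be the space of real sequences in $\ell_2(\mathbb Z^D)$ with spectrum in $B$.

Lemma 6 provides a strip $\Gamma=\{z\in\mathbb C^D:\|\mathrm{Im}\,z\|_\infty\le y_0\}$ and vector spaces $V_\beta$, $0<\beta\le1$. Their elements are entire, real on $\mathbb R^D$, and have finite norm $\|f\|_\Gamma=\sup_\Gamma|f|$. One may think of $V_\beta$ as the functions that use a fraction $\beta$ of the bandwidth.

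- **(V1)** $V_\beta V_{\beta'}\subset V_{\beta+\beta'}$ when $\beta+\beta'\le1$, and $V_\beta$ is invariant under translations by $\beta^{-1}\mathbb Z^D$.
- **(V2)** Any 2-jets on a finite subset of $\mathbb R^D$ are attained by an element of $V_\beta$. For each $u\in\mathbb R^D$, the space $V_\beta$ contains a *window* $\psi_u$ with $\psi_u(u)=1$ and $|\psi_u(z)|\le C(1+|z-u|)^{-D-1}$ on $\Gamma$.
- **(V3)** There is a bounded linear map $c\mapsto g_c$ from $H$ to $V_\beta$ such that shifting $c$ by $n$ shifts $g_c$ by $n/\beta$. It satisfies $\sum_n\sup_{Q_n}|g_c|^2\le C\|c\|_2^2$. Each form $c\mapsto g_c(t)$, $t\in\mathbb R^D$, has norm at least $1/C$. If $g_c$ vanishes on a real coset of $\beta^{-1}\mathbb Z^D$, then $c=0$.
- **(V4)** Let $F=(f_j)$ be a finite family in $V_1$ with $|f_j(z)|\le K(1+|z-u_j|)^{-D-1}$ on $\Gamma$. Assume that each pixel contains $u_j$ for at most $K$ indices $j$. Then the derivatives of $f_j$ of order at most two obey the same decay bound on $\mathbb R^D$, up to a constant factor. Moreover, for every finite signed measure $\xi$,
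$$\sup_{t\in\mathbb R^D,\ |\iota|\le2}\|\partial^\iota F(t)\|_1\le C_K,\qquad \Big\|\int F\,d\xi\Big\|_1\le C_K\|A\xi\|_1 .$$

**Codes.** A candidate is *admissible* if $\|\nu\|_0\le C_0m$ and $\sum_n\nu(Q_n)^2\le C_0m$, where $C_0$ is given by Lemma 7. Its mass is then at most $\sqrt{C_0}\,m$. A *$(\gamma,s)$-competitor* is an admissible $\nu$ with

$$\|\nu\|_0\le(\alpha+\gamma)m,\qquad\|A(\nu-\mu)\|_1\le sm .$$

By Lemma 7, w.h.p. $\mu$ is admissible and every candidate satisfying (1) is a $(\gamma,2s)$-competitor. It is therefore enough to prove Theorem 1 for competitors.

Order the atoms $a_j\delta_{t_j}$ of an admissible candidate lexicographically, first by pixel and then by position. For $r\in\{1,\frac12,\frac14,\dots\}$, its *$r$-code* is the list $(\lfloor t_j/r\rfloor,\lfloor a_j/r\rfloor)_j$. A code determines all coarser codes. Lemma 8 gives the following facts.

- **(K1)** There are at most $C^m$ codes at scale $1$. An $r'$-code with $k$ atoms has at most $(r'/r)^{pk}$ refinements at scale $r\le r'$.
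- **(K2)** If $\nu$ and $\tilde\nu$ have the same $r$-code, then $\|A(\nu-\tilde\nu)\|_1\le Crm$.
- **(K3)** A given $r$-code with $k$ atoms is the code of $\mu$ with probability at most $C^mr^{pk}$.
- **(K4)** If $q\le C'm$ and $\theta\ge1$, an $\ell_1$-ball of radius $C'\theta rm$ in $\mathbb R^q$ meets at most $C^m\theta^q$ cells of the grid of step $r$.

We now fix a rational $\beta<1$ with $p\alpha<\beta^D|B|$, and set $\omega=(1-\beta)/3$.

**Lemma 1.** *Almost surely, for every finite set $X\subset\mathbb R^D$ and all prescribed 2-jets on $X$, there is $f\in V_{\beta+\omega}$ that has these jets and is flat on $S\setminus X$.*

The set $X$ may depend on $S$. This matters because the atoms of a competitor do.

*Proof.* We first find one nonzero flat function. For $t\in\mathbb R^D$, the $p$ forms $c\mapsto g_c(t)$ and $c\mapsto\partial_ig_c(t)$ are represented by $p$ vectors of $H$. For $Y\subset\mathbb R^D$, let $P_Y$ be the orthogonal projector of $\ell_2(\mathbb Z^D)$ onto the closed span of the vectors attached to $S\cap Y$. Let $(e_n)$ be the canonical basis.

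Take $Y=[-R,R]^D$. By stationarity, $\mathbb E\|P_{Y+n/\beta}e_n\|^2$ does not depend on $n$. For $n\in\{0,\dots,\ell-1\}^D$, the sets $Y+n/\beta$ lie in one cube $Y'$ of side $\ell/\beta+2R$. Hence

$$\ell^D\,\mathbb E\|P_Ye_0\|^2\le\mathbb E\operatorname{tr}P_{Y'}\le p\alpha(\ell/\beta+2R)^D .$$

Letting $\ell\to\infty$ and then $R\to\infty$ gives

$$\mathbb E\|P_{\mathbb R^D}e_0\|^2\le p\alpha\beta^{-D}<|B|.$$

The projection of $e_0$ onto $H$ has squared norm $|B|$. With positive probability, the range of $P_{\mathbb R^D}$ is therefore a proper subspace of $H$. Then $g_c$ is flat on $S$ for some $c\ne0$.

Next, let $\mathcal F$ be the vector space of the functions in $V_\beta$ that are flat at all but finitely many points of $S$. Let $Z\subset\mathbb R^D$ be their set of common zeros. Changing $S$ in a bounded region does not change $Z$.

For a closed rational cube $Q$, the event $Z\cap Q=\emptyset$ says that finitely many elements of $\mathcal F$ have no common zero in $Q$. It is measurable for the completed probability, since the balls of $V_\beta$ are compact for locally uniform convergence inside $\Gamma$. By Kolmogorov's zero-one law, its probability is $0$ or $1$.

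Thus the closed set $Z$ is almost surely equal to a deterministic set $Z_0$, which is $\beta^{-1}\mathbb Z^D$-periodic by (V1). If $Z_0$ were not empty, the function $g_c$ found above would vanish on a coset, contrary to (V3). So $Z=\emptyset$ almost surely.

Given $X$, a generic linear combination of finitely many elements of $\mathcal F$ now gives $f^*\in\mathcal F$ with no zero on $X$. It is flat on $S\setminus X'$ for some finite set $X'$. By (V2), choose $\chi\in V_\omega$ flat on $X'\setminus X$ and such that $f^*\chi$ has the prescribed jets on $X$. Take $f=f^*\chi$. ∎

Put $\Delta(u)=\min(1,\operatorname{dist}(u,S))$. We call the pixel $Q_n$ *$K$-good* if the following three conditions hold.

1. It contains at most $K$ points of $S$, and their intensities are at least $1/K$.
2. For each $t\in S\cap Q_n$ there are $f_0,\dots,f_D\in V_{\beta+\omega}$, of norm at most $K$ and flat on $S\setminus\{t\}$, whose 1-jets at $t$ form the canonical basis of $\mathbb R^p$.
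3. For each $u\in Q_n$ there is $f\in V_{\beta+\omega}$, of norm at most $K$ and flat on $S$, with $f(u)=\Delta(u)^2$.

Almost surely, each pixel is $K$-good for all large $K$. Only the third condition needs an argument. For $u_0\in\overline{Q_n}$, Lemma 1 gives $f$ flat on $S$ with $f\ge\Delta^2$ near $u_0$: prescribe the value $2$ if $u_0\notin S$, and the 2-jet of $2|u-u_0|^2$ if $u_0\in S$. Finitely many such neighborhoods cover $\overline{Q_n}$. Multiplying $f$ by a scalar in $[0,1]$ gives equality at $u$.

Since $\beta+\omega$ is rational, goodness is covariant under a sublattice of $\mathbb Z^D$ of finite index. The ergodic theorem then gives:

**(E)** *For each $\delta>0$ there is $K$ such that, w.h.p., at most $\delta m$ pixels of $\Omega$ fail to be $K$-good, and they contain at most $\delta m$ points of $S$.*

The next lemma reads positions and intensities from the image while ignoring an arbitrary small set $E$.

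**Lemma 2.** *For each $K$ there is $C_K$ with the following property. For every finite $E\subset\mathbb R^D$, there is a set $J$ made of all but at most $C_K|E|$ of the points of $S\cap\Omega$ in $K$-good pixels, such that*

$$\sum_{t\in J}\Big(|\xi_t(\mathbb R^D)-a_t|+\Big|\int(u-t)\,d\xi_t(u)\Big|\Big)\le C_K\Big(\|A(\xi-\mu)\|_1+\xi'(\mathbb R^D)+\sum_{t\in S}\int|u-t|^2d\xi_t(u)\Big) \tag{2}$$

*for every candidate $\xi=\xi_E+\xi'+\sum_{t\in S}\xi_t$ with nonnegative parts and $\xi_E$ carried by $E$.*

*Proof.* We use (V3) in the space $V_\omega$. Let $v_t\in H$ represent $c\mapsto g_c(t)$, and let $c_1=\inf_t\|v_t\|>0$. Let $P$ be the projector onto the span of $\{v_e:e\in E\}$, and let $(c^i)$ be an orthonormal basis of this span. Since $\|Pv_t\|^2=\sum_ig_{c^i}(t)^2$, we have

$$\sum_n\sup_{t\in Q_n}\|Pv_t\|^2\le C|E| .$$

Hence $\|Pv_t\|^2\le c_1^2/2$ outside at most $C|E|$ pixels. Let $J$ consist of the points of $S\cap\Omega$ in the remaining good pixels.

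For $t\in J$, put $c=(v_t-Pv_t)/\|v_t-Pv_t\|^2$. Then $\|c\|\le\sqrt2/c_1$, $g_c(t)=1$ and $g_c=0$ on $E$. Let $\chi=g_c\psi_t$, with a window $\psi_t\in V_\omega$. Using the functions in the second condition of goodness, set

$$f_{t,0}=\Big(f_0-\sum_{i=1}^D\partial_i\chi(t)f_i\Big)\chi,\qquad f_{t,i}=f_i\chi\quad(1\le i\le D).$$

These functions belong to $V_1$, vanish on $E$ and are flat on $S\setminus\{t\}$. Their 1-jets at $t$ form the canonical basis. Property (V4) applies to $F=(f_{t,i})_{t\in J,\,0\le i\le D}$.

In $\int F\,d(\xi-\mu)$, expand $F$ to first order at $t$ on each part $\xi_t$. The main terms are the quantities on the left of (2). The part $\xi_E$ contributes zero. By (V4), the integral itself, the contribution of $\xi'$ and the Taylor remainders are bounded by the three terms on the right. ∎

**Lemma 3.** *For each $\gamma\in(0,1)$ there is an event $\mathcal T_\gamma$, holding w.h.p., on which $\mu$ is admissible and $|\,\|\mu\|_0-\alpha m|\le\gamma m$, and which has the following property. For each $C_1$, all dyadic $r\le r_0(\gamma,C_1)$ and all $y\in\ell_1(\mathbb Z^D)$, the realizations in $\mathcal T_\gamma$ with*

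$$\|A\mu-y\|_1\le C_1rm \tag{3}$$

*have at most $r^{-\gamma m}$ distinct $r$-codes.*

*Proof.* By (E), we may include in $\mathcal T_\gamma$ the condition that at most $\gamma m/(2p)$ atoms lie outside $K$-good pixels.

Let $r'^2\le r\le r'$ be dyadic. Among the realizations in $\mathcal T_\gamma$ that satisfy (3) and have a given $r'$-code, fix one, $\mu$. Let $\tilde\mu=\sum_j\tilde a_j\delta_{\tilde t_j}$ be any other. Apply (2) with $E=\emptyset$, $\xi'=0$ and $\xi_{t_j}=\tilde a_j\delta_{\tilde t_j}$. The right side is at most $Crm$. Since $|\tilde a_j-a_j|\,|\tilde t_j-t_j|\le\sqrt D\,r$, and $a_j\ge1/K$ in good pixels, we obtain

$$\sum_{t_j\in J}\big(|\tilde a_j-a_j|+|\tilde t_j-t_j|\big)\le Crm .$$

By (K4), these atoms have at most $C^m$ joint codes at scale $r$. The other atoms have at most $(r'/r)^{\gamma m/2}$.

Write $r=2^{-q}$, take $r'=2^{-\lceil q/2\rceil}$, and repeat until the scale is $1/2$. Condition (3) persists at the coarser scales, and there are at most $1+\log_2q$ steps. With (K1), the number of $r$-codes is at most $C^{m(2+\log_2q)}r^{-\gamma m/2}$. This is at most $r^{-\gamma m}$ for large $q$. ∎

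The following lemma is the step from local to global uniqueness. A competitor has just enough parameters to describe $\mu$. If many of its atoms are misplaced, their intensities obey additional equations, and too few parameters remain.

**Lemma 4.** *For each $\delta>0$ there are $\gamma,s_1>0$ such that, for each $s\le s_1$, w.h.p. every $(\gamma,s)$-competitor has its atoms at distance more than $s^{1/5}$ from $S$ in at most $\delta m$ pixels.*

*Proof.* Put $\tau=s^{1/5}$ and call an atom *far* if its distance to $S$ exceeds $\tau$. Let $\varepsilon$ be dyadic with $s\le\varepsilon^2<4s$. Then $\varepsilon/\tau^2\le2\varepsilon^{1/5}$.

By (E), choose $K$ so that w.h.p. at most $\delta m/2$ pixels of $\Omega$ are not $K$-good. An *offending pair* consists of a realization in $\mathcal T_\gamma$ with this property and a $(\gamma,s)$-competitor $\nu=\sum_lw_l\delta_{u_l}$ with far atoms in more than $\delta m$ pixels. We count the $\varepsilon^2$-codes of $\mu$ in offending pairs, and choose $\gamma$ at the end.

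*Step 1: equations for the far atoms.* Let $R$ be an integer and $c=\delta/(2R^D)$. In an offending pair, at least $cm$ good pixels contain a far atom and are congruent modulo $R$. Select one far atom in each, and let $J$ be the set of their indices.

For $i\in J$, multiply the function given at $u_i$ by the third condition of goodness by a window in $V_{2\omega}$. This gives $f_i\in V_1$, flat on $S$, with $f_i(u_i)=\Delta(u_i)^2$. Flatness and the derivative bounds in (V4) give

$$|f_i(u)|\le CK\,\Delta(u)^2(1+|u-u_i|)^{-D-1}.$$

Fix $R$, depending only on $K$, so large that $\sum_{i\in J\setminus\{l\}}|f_i(u_l)|\le\Delta(u_l)^2/2$ for all $l\in J$. Then $F=(f_i)_{i\in J}$ satisfies

$$\Big\|\sum_{l\in J}z_lF(u_l)\Big\|_1\ge\frac{\tau^2}{2}\sum_{l\in J}|z_l|\qquad\text{for all } z\in\mathbb R^J. \tag{4}$$

*Step 2: the scale $\varepsilon$.* By (K1), $\nu$ has at most $C^m\varepsilon^{-p(\alpha+\gamma)m}$ possible $\varepsilon$-codes. By (K2), each of them confines $A\mu$ to an $\ell_1$-ball of radius $C\varepsilon m$. By Lemma 3, the number of pairs of $\varepsilon$-codes of $(\mu,\nu)$ is at most

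$$C^m\varepsilon^{-p(\alpha+\gamma)m-\gamma m}. \tag{5}$$

*Step 3: the scale $\varepsilon^2$.* Fix such a pair of codes, and let $k=\|\nu\|_0$. Fix also the set $J$, in at most $2^k$ ways. Fix the $\varepsilon^2$-cells of all coordinates of $\nu$ other than $(w_l)_{l\in J}$, in at most $\varepsilon^{-pk+|J|}$ ways.

Choose one offending pair $(\mu,\nu)$ with these data, and let $F$ be its family from Step 1. Let $(\tilde\mu,\tilde\nu)$ be any other pair with the same data. Each atom of $\tilde\mu$ is within $\sqrt D\,\varepsilon$ of an atom of $\mu$, where $F$ is flat. Hence $\int F\,d\mu=0$ and $\|\int F\,d\tilde\mu\|_1\le C\varepsilon^2m$. Each competitor fits its own source, so (V4) gives

$$\Big\|\int F\,d(\tilde\nu-\nu)\Big\|_1\le C\varepsilon^2m+Csm\le C\varepsilon^2m .$$

On the other hand,

$$\int F\,d(\tilde\nu-\nu)=\sum_l\tilde w_l\big(F(\tilde u_l)-F(u_l)\big)+\sum_{l\notin J}(\tilde w_l-w_l)F(u_l)+\sum_{l\in J}(\tilde w_l-w_l)F(u_l).$$

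The first two sums have norm at most $C\varepsilon^2m$. By (4),

$$\sum_{l\in J}|\tilde w_l-w_l|\le C\tau^{-2}\varepsilon^2m .$$

By (K4), this leaves at most $C^m\tau^{-2|J|}$ choices for the $\varepsilon^2$-cells of these intensities. The number of $\varepsilon^2$-codes of $\nu$ compatible with the given pair of $\varepsilon$-codes is therefore at most

$$C^m\varepsilon^{-pk}\max_J(\varepsilon/\tau^2)^{|J|}\le C^m\varepsilon^{-p(\alpha+\gamma)m+cm/5}. \tag{6}$$

*Step 4: the probability.* By (K2) and Lemma 3, each $\varepsilon^2$-code of $\nu$ is compatible with at most $\varepsilon^{-2\gamma m}$ codes of $\mu$ at that scale. By (K3), each of these has probability at most $C^m\varepsilon^{2p(\alpha-\gamma)m}$. Multiplying by (5) and (6), an offending pair exists with probability at most

$$\big(C\,\varepsilon^{\,c/5-(4p+3)\gamma}\big)^m .$$

The number $c$ does not depend on $\gamma$. Take $\gamma=c/(10(4p+3))$, and then $s_1$ small enough. ∎

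We can now prove the theorem.

*Proof of Theorem 1.* For $0<\theta\le1$, consider the two statements below. Each is to be read with the prefix "for every $\delta>0$ there are $C,\gamma,s_0>0$ such that, for each $s\le s_0$, w.h.p., for every $(\gamma,s)$-competitor $\nu$".

- $(N_\theta)$ At most $\delta m$ atoms of $\nu$ are at distance more than $Cs^\theta$ from $S$.
- $(M_\theta)$ At least $(\alpha-\delta)m$ atoms of $\mu$ can be matched to distinct atoms of $\nu$, with errors at most $Cs^\theta$ in position and intensity.

We may always decrease $\gamma$, so we take $\gamma\le\delta$. Then $(M_\theta)$ implies $(N_\theta)$. In both steps below, $K$ is chosen by (E) so that w.h.p. at least $(\alpha-\delta)m$ atoms of $\mu$ lie in $K$-good pixels.

*The statement $(N_{1/5})$ holds.* Apply Lemma 4 with a parameter $\delta'$. Let $\xi'$ be the part of $\nu$ at distance more than $s^{1/5}$ from $S$. By the Cauchy–Schwarz inequality, its mass is at most $\sqrt{C_0\delta'}\,m$. Assign every other atom to a nearest point $t\in S$; this defines $\xi_t$.

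With $E=\emptyset$, the right side of (2) is at most $C_K'(s+\sqrt{\delta'}+s^{2/5})m$. Each $t\in J$ with $\xi_t=0$ contributes at least $1/K$ to the left side. For small $\delta'$ and $s$, there are at most $\delta m$ such points. So at least $(\alpha-2\delta)m$ atoms of $\nu$ are within $s^{1/5}$ of $S$, and at most $3\delta m$ are not.

*The statement $(N_\theta)$ implies $(M_{\theta'})$ with $\theta'=\min(2\theta,1)$.* Apply $(N_\theta)$ with the parameter $\delta/C_K$, where $C_K$ comes from Lemma 2. Let $E$ be the set of exceptional atoms. Assign the other atoms to nearest points of $S$, and take $\xi'=0$. Then $|J|\ge(\alpha-2\delta)m$, and the right side of (2) is at most $Cs^{\theta'}m$.

By Markov's inequality, at least $(\alpha-3\delta)m$ points $t\in J$ contribute at most $e=Cs^{\theta'}/\delta$ to the left side. For small $s$ we have $e\le1/(2K)$, so their measures $\xi_t$ have mass at least $1/(2K)$. Since $\nu$ has at most $(\alpha+\delta)m$ atoms, at most $4\delta m$ of these measures have more than one atom. At least $(\alpha-7\delta)m$ of them are thus of the form $w\delta_u$, with $|w-a_t|\le e$ and $|u-t|\le2Ke$.

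Starting from $(N_{1/5})$, we obtain $(M_{2/5})$, $(M_{4/5})$ and $(M_1)$ in turn. Finally, $\|\mu\|_0\le(\alpha+\delta)m$ w.h.p., so $(M_1)$ gives $\mathrm{Jac}_{Cs}\ge(\alpha-\delta)/(\alpha+3\delta)$. As $\delta$ is arbitrary, the theorem follows. ∎

### 2.2 Above the limit

**Theorem 2 (Failure of every estimator).** *Let $\alpha>b/(D+1)$, and let $d=A\mu+s\eta$ on $\Lambda$, where $\eta$ is an independent standard Gaussian vector. For every $\kappa>0$,*

$$\lim_{s\to0}\ \limsup_{M\to\infty}\ \sup_{\hat\nu}\ \mathbb E\,\mathrm{Jac}_{s^\kappa}\big(\mu,\hat\nu(d)\big)=0,$$

*where the supremum is over all measurable estimators.*

One more lemma is needed. It shows that a slightly subcritical part of the source already uses almost all the information in the image.

Fix $0<\gamma<b/(p+2)$ and put $\alpha_1=(b-\gamma)/p$. Independently of everything else, give each molecule type 1 with probability $\alpha_1/\alpha$, and type 2 otherwise. This splits $\mu$ into independent Poisson sources $\mu_1$ and $\mu_2$. We write $I$ for mutual information.

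**Lemma 5.** *There is $C$ such that, for all small $s$,*

$$\limsup_{M\to\infty}m^{-1}I(\mu_2;d)\le(p+2)\gamma\log(1/s)+C .$$

*Proof.* Put $d_1=A\mu_1+s\eta$ on $\Lambda$. The chain rule gives $I(\mu_2;d)=I(\mu;d)-I(\mu_1;d_1)$.

The covariance of $A\mu$ on $\Lambda$ is at most $\alpha T$, where $T_{nn'}=\int h(n-t)h(n'-t)\,dt$. The symbol $\sum_{l\in\mathbb Z^D}|\hat h(\zeta+l)|^2$ of this Toeplitz matrix is continuous, and is nonzero on a subset of the torus of measure $b$. The Gaussian maximum-entropy bound gives

$$I(\mu;d)\le\tfrac12\log\det(\mathrm{Id}+\alpha s^{-2}T).$$

In the discrete Fourier basis, the diagonal entries of $T$ are values of the Fejér means of the symbol, which converge uniformly to it. Hadamard's inequality therefore yields

$$\limsup_M m^{-1}I(\mu;d)\le b\log(1/s)+C. \tag{7}$$

Let $r$ be dyadic with $s\le r<2s$, and extend $d_1$ by zero outside $\Lambda$. By Lemma 7, w.h.p.

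$$\|A\mu_1-d_1\|_1\le s\|\eta\|_1+o(m)<2rm.$$

Lemma 3 applies to $\mu_1$. It associates with $d_1$ a list of at most $r^{-\gamma m}$ codes, each with at least $(\alpha_1-\gamma)m$ atoms, which contains the $r$-code of $\mu_1$ w.h.p. Let $\mathcal E$ be the event that it does.

Under the product $\mathbb Q$ of the laws of $\mu_1$ and $d_1$, (K3) gives $\mathbb Q(\mathcal E)\le C^mr^{(b-(p+2)\gamma)m}$. By data processing, $I(\mu_1;d_1)\ge\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))-\log2$. Hence

$$\liminf_M m^{-1}I(\mu_1;d_1)\ge(b-(p+2)\gamma)\log(1/s)-C .$$

Subtracting this from (7) proves the lemma. ∎

*Proof of Theorem 2.* Put $\tau=s^\kappa$ and fix $K$. If $\|\hat\nu\|_0\le Km$, let $Z$ be the number of atoms of $\mu$ within $\tau$ of an atom of $\hat\nu$. Otherwise let $Z=0$. Define $Z_2$ in the same way from $\mu_2$. The types are independent of $(\mu,d)$, so

$$\mathbb EZ_2=\Big(1-\frac{\alpha_1}{\alpha}\Big)\mathbb EZ\ge\Big(1-\frac b{p\alpha}\Big)\mathbb EZ .$$

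Let $\mathbb Q$ be the product of the laws of $\mu_2$ and $d$. Under $\mathbb Q$ and given $d$, the variable $Z_2$ is Poisson with mean at most $\alpha Km(2\tau)^D$. With $\theta=D\log(1/\tau)$, the Donsker–Varadhan inequality gives

$$\theta\,\mathbb EZ_2\le I(\mu_2;d)+\log\mathbb E_{\mathbb Q}e^{\theta Z_2}\le I(\mu_2;d)+2^D\alpha Km .$$

By Lemma 5,

$$\limsup_{s\to0}\ \limsup_M\ \sup_{\hat\nu}\frac{\mathbb EZ}{m}\le\frac{(p+2)\gamma}{D\kappa\,(1-b/(p\alpha))}.$$

The left side does not depend on $\gamma$, so it is zero.

W.h.p. we have $\alpha m/2\le\|\mu\|_0\le2\alpha m$. On this event,

$$\mathrm{Jac}_\tau\le\frac{CR_\tau}{\max(\|\mu\|_0,\|\hat\nu\|_0)}\le\frac{2Z}{\alpha m}+\frac{2\alpha}{K}.$$

Letting $K\to\infty$ ends the proof. ∎

## 3 A minimization algorithm

We return to (P) and (C). A vector $x\ge0$ is identified with a candidate carried by $\Omega\cap L^{-1}\mathbb Z^D$, and the data term is measured on $\Lambda$. The true molecules remain off the grid.

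### 3.1 The global minimizers

**Corollary 1.** *Let $\alpha<b/(D+1)$ and $\delta>0$. For a small enough $\gamma>0$ and a large enough $\lambda_0$, there are $C,s_0>0$ with the following property. Fix $0<s\le s_0$ and an integer $L\ge1/s$. W.h.p., for every $d$ with $\|d-A\mu\|_\Lambda\le s\sqrt m$, we have $\mathrm{Jac}_{Cs}(\mu,x)\ge1-\delta$ whenever:*

1. *$x$ solves (C), with an integer $k\in[\alpha m,(\alpha+\gamma)m]$;*
2. *$x$ solves (P), with $\lambda=\lambda_0s^2$; or*
3. *$(x,u)$ is a global minimizer of $G_\rho$, in either form, with these parameters and $\rho>\|A\|\,\|d\|$.*

*Proof.* Round each atom of $\mu$ down to the grid, and call the result $\mu_L$. Then $\|\mu_L\|_0\le\|\mu\|_0$. By (10) and Young's inequality, w.h.p. $\|A(\mu_L-\mu)\|_\Lambda\le C\sqrt m/L$.

For (C), w.h.p. $\mu_L$ becomes feasible after deleting at most $m^{2/3}$ molecules, taken in distinct pixels. This changes its image by $o(\sqrt m)$. A minimizer thus satisfies (1) with $Cs$ in place of $s$.

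For (P), comparison with $\mu_L$ gives

$$\tfrac12\|Ax-d\|_\Lambda^2+\lambda\|x\|_0\le C_2s^2m+\lambda\|\mu\|_0, \tag{8}$$

where $C_2$ does not depend on $\lambda_0$. If $\lambda_0\ge2C_2/\gamma$, we again obtain (1) with $Cs$. Theorem 1 applies in both cases.

The third case is the exactness of the reformulation of [1]. We include an argument that needs no rank assumption. Given $x\ge0$, the function $G_\rho(x,\cdot)$ has a minimizer with entries in $\{0,1\}$, so we may assume that $u$ is of this form. Comparing $x$ with $0$ gives $\|Ax-d\|\le\|d\|$, hence $\|A^T(Ax-d)\|_\infty<\rho$. Optimality in $x$ then forces $x_i=0$ wherever $u_i=0$.

It follows that $G_\rho(x,u)$ is at least the objective of (C) or (P) at $x$, and that $x$ is feasible. Conversely, the objective at any feasible $x'$ equals $G_\rho(x',\mathbf 1_{\operatorname{supp}x'})$. So $x$ solves (C) or (P). ∎

### 3.2 Minimization by tiles

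Theorem 1 only asks for (1), so a global minimizer over the whole image is not required.

> **Algorithm 1: Minimization by tiles**
>
> **Input:** $d$, $L$, $\lambda$ and an integer $W$.
>
> 1. Cut $\Omega$ into cubes of side $W$, truncated at the boundary.
> 2. On each tile, solve (P) using only the pixels and grid points of that tile. To do so, enumerate the supports and solve a nonnegative least-squares problem for each.
>
> **Output:** the sum $x$ of the solutions.

**Proposition 1.** *The conclusion of Corollary 1 holds for the output of Algorithm 1, with $\lambda=\lambda_0s^2$ and a tile size $W$ that does not depend on $M$. For fixed $s$ and $L$, the algorithm uses $O(m)$ arithmetic operations.*

*Proof.* Let $A'$ be the operator in which each pixel sees only the atoms of its own tile. With $\bar h$ as in (10), choose $R$ such that $\sum_{\|n\|_\infty>R}\bar h(n)\le s$. Let $\partial$ be the set of pixels of $\Lambda$ within sup-distance $R$ of a pixel of another tile. Choose $W$ so that $|\partial|\le s^2m$. Young's inequality gives, for every candidate $\xi$,

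$$\|(A-A')\xi\|_\Lambda\le C\Big(\sum_{n\in\partial}\xi(Q_n)^2\Big)^{1/2}+s\Big(\sum_n\xi(Q_n)^2\Big)^{1/2}. \tag{9}$$

The variables $\mu(Q_l)^2$, $l\in\Lambda$, are independent and identically distributed, and $(A\mu)_n^2\le C\sum_l\bar h(n-l)\mu(Q_l)^2$. By Chebyshev's inequality, w.h.p. the sums of $\mu(Q_n)^2$ and of $(A\mu)_n^2$ over $\partial$ are at most $Cs^2m$. Hence $\|A'\mu_L-d\|_\Lambda\le Cs\sqrt m$.

Summing the optimality inequalities of the tiles gives (8) with $A'$ in place of $A$. For large $\lambda_0$, it follows that $\|x\|_0\le(\alpha+\gamma)m$ and $\|A'x-A\mu\|_\Lambda\le Cs\sqrt m$.

By positivity, $x(Q_n)\le C(A'x)_n$. The two sums in (9), for $\xi=x$, are therefore at most $Cs^2m$ and $Cm$. So $x$ satisfies (1) with $Cs$ in place of $s$. Finally, each tile costs a number of operations independent of $M$. ∎

**Remark 1.** The cost of a tile is exponential in $(WL)^D$, so Algorithm 1 is not a practical method. It shows that the size of the field of view creates no computational barrier below $\alpha_c$.

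## 4 Application to 2D single-molecule localization microscopy

### 4.1 The critical densities

For a sampled Gaussian point spread function, the limit is **one third of a molecule per pixel**, whatever the width $\sigma$. The width affects only the constants and the required noise level. With pixels of 100 nm, this is about 33 molecules per µm².

For a circular pupil of numerical aperture NA and emission wavelength $\lambda_{\rm em}$, the transfer function is positive exactly on the open disc of radius $2\mathrm{NA}/\lambda_{\rm em}$. Suppose that the pixel pitch is below $\lambda_{\rm em}/(4\mathrm{NA})$. The Airy intensity pattern is then of type (B), since it is integrable and its first zero lies more than two pixels from the center.

Integration over the pixel multiplies $\hat h$ by a factor that does not vanish on the disc, so it preserves type (B) and the value of $b$. In physical units,

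$$\alpha_c=\frac{4\pi}{3}\Big(\frac{\mathrm{NA}}{\lambda_{\rm em}}\Big)^2 .$$

For $\mathrm{NA}=1.4$ and $\lambda_{\rm em}=670$ nm, this is about 18.3 molecules per µm².

### 4.2 Photon noise

The same limit holds for photon counts. Let $g>0$ be a constant background, and suppose that, independently given $\mu$,

$$d'_n=s^2\,\mathrm{Poisson}\big(s^{-2}((A\mu)_n+g)\big)-g,\qquad n\in\Lambda .$$

Here $s^{-2}$ is proportional to the number of photons per molecule. By Chebyshev's inequality, $\|d'-A\mu\|_\Lambda\le Cs\sqrt m$ w.h.p. Corollary 1 and Proposition 1 therefore apply.

For Theorem 2, let $d=A\mu+s\eta$ be an auxiliary Gaussian observation. Compare the law of $d'$ given $\mu$ with the law obtained by replacing $A\mu$ by $\max(d,0)$. The relative entropy between Poisson laws of means $v$ and $w$ is at most $(v-w)^2/w$. Hence

$$I(\mu_2;d')\le I(\mu_2;d)+I(\mu;d'\mid d)\le I(\mu_2;d)+m/g .$$

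So Lemma 5 holds for $d'$, and the proof of Theorem 2 is unchanged.

## 5 Conclusion

For Poisson sources, localization from one frame has a sharp density limit, equal to $b/(D+1)$. Below it, $\ell_2-\ell_0$ minimization finds almost all molecules with an error of the order of the noise, which is also the order for an isolated molecule. Above it, no estimator finds a positive fraction of them with an error bounded by a power of the noise. The problems reformulated in [1] are thus optimal in terms of density.

The constants come from compactness and ergodic arguments and are not explicit. We have not treated the critical density itself, sources concentrated on filaments, or a Gaussian integrated exactly over the pixels. It also remains open whether the alternating algorithm of [1], or a convex method, reaches $b/3$ in two dimensions.

## Appendix

We prove here the properties used in Section 2. In both cases (G) and (B),

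$$\bar h(n):=\sup_{t\in Q_0}\big(|h|+|\nabla h|\big)(n-t)\quad\text{is summable over }\mathbb Z^D. \tag{10}$$

In case (B), this follows from $h=h*\psi$, where $\psi$ is a Schwartz function with $\hat\psi=1$ on $U$.

**Lemma 6.** *There are spaces $V_\beta$ satisfying (V1)–(V4).*

*Proof.* We consider entire functions that are real on $\mathbb R^D$ and bounded on $\Gamma$.

- In case (G), take $y_0=\pi\sigma^2$. Let $V_\beta$ consist of those $f$ for which $e^{\beta z\cdot z/2\sigma^2}f(z)$ is $2\pi i\sigma^2$-periodic in each variable. Put $\varphi(z)=e^{-z\cdot z/(2\beta\sigma^2)}$.
- In case (B), take $y_0=1$. Let $V_\beta$ consist of those $f$ with spectrum in $\beta B$. Let $\varphi$ be real and even, with $\hat\varphi\in C_c^\infty(U)$ and $\hat\varphi=1$ on $B$.

*(V1).* This follows from the definitions and, in case (B), the convexity of $B$.

*(V2).* In case (G), the function $e^{-\beta z\cdot z/2\sigma^2}e^{n\cdot z/\sigma^2}$ is a multiple of $\varphi(\beta z-n)$ and belongs to $V_\beta$. Polynomials in the local coordinates $e^{t_i/\sigma^2}$ interpolate arbitrary jets on finite sets. A window is $\varphi(\beta z-n)/\varphi(\beta u-n)$, with $n=\lfloor\beta u\rfloor$.

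In case (B), take a real $\psi$ with $\psi(0)=1$ and $\hat\psi$ smooth and supported in $\beta B$. Its translates are windows. For small $\vartheta>0$, the function $\psi(\vartheta\,\cdot)$ has no zero on the given finite set. Its polynomial multiples belong to $V_\beta$ and interpolate arbitrary jets.

*(V3).* Put $g_c(z)=\sum_nc_n\varphi(\beta z-n)$. This function belongs to $V_\beta$, and the upper bounds follow from the rapid decay of $\varphi$ on horizontal strips.

The values of $g_c$ on $t+\beta^{-1}\mathbb Z^D$ form the convolution of $c$ with $k_t=(\varphi(\beta t+n))_n$. The squared norm of the form $c\mapsto g_c(t)$ is $\int_B|\hat k_t|^2$. In case (B), Poisson summation gives $|\hat k_t|=1$ on $B$. In case (G), $\|k_t\|_2$ is bounded below, and $\hat k_t$ is a nonzero real-analytic function, hence nonzero almost everywhere. The last two assertions of (V3) follow.

*(V4).* Cauchy's inequalities give the bounds on the derivatives. They can be summed because $\sup_t\sum_j(1+|t-u_j|)^{-D-1}\le CK$. It remains to bound $\int F\,d\xi$.

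In case (G), periodicity gives a Laurent expansion $e^{z\cdot z/2\sigma^2}f_j(z)=\sum_nb_{j,n}e^{n\cdot z/\sigma^2}$. Equivalently,

$$f_j(t)=\sum_nc_{j,n}h(n-t),\qquad c_{j,n}=b_{j,n}e^{|n|^2/2\sigma^2}.$$

Cauchy's inequality on the torus $\mathrm{Re}\,z=n$ gives

$$|c_{j,n}|\le\sup_{\|y\|_\infty\le y_0}|f_j(n+iy)|\le K(1+|n-u_j|)^{-D-1}.$$

Since $\int f_j\,d\xi=\sum_nc_{j,n}(A\xi)_n$, summing over $j$ proves the bound.

In case (B), Poisson summation gives $f_j(t)=\sum_nf_j(n)\varphi(n-t)$. The periodizations of $\hat h$ and $\hat\varphi$ have absolutely convergent Fourier series, and the first does not vanish on the support of the second. By the local form of Wiener's lemma, $\hat\varphi/\hat h$, extended by zero, also has an absolutely convergent Fourier series. Thus $\varphi=\sum_lw_l\,h(\cdot-l)$ with $w\in\ell_1$, and

$$\int f_j\,d\xi=\sum_nf_j(n)\,(w*A\xi)_n .$$

We again sum over $j$. ∎

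**Lemma 7.** *There is $C_0$ such that, for fixed $\gamma,s\in(0,1]$, w.h.p. $\mu$ is admissible and every candidate satisfying (1) is a $(\gamma,2s)$-competitor. Moreover, $\sum_{n\notin\Lambda}(A\nu)_n=o(m)$ uniformly over admissible $\nu$.*

*Proof.* By the law of large numbers, w.h.p. $\|\mu\|_0$ and $\sum_n\mu(Q_n)^2$ are at most $Cm$. By (10) and Young's inequality, $\|A\mu\|_\Lambda\le C\sqrt m$. Condition (1) then gives $\|A\nu\|_\Lambda\le C\sqrt m$. Since $h\ge0$, and $h>0$ on $[-1,1]^D$, we have $\nu(Q_n)\le C(A\nu)_n$. This proves admissibility for a suitable $C_0$.

For $l\in\Lambda$, put $e_l=\sum_{n\notin\Lambda}\bar h(n-l)$. These numbers are bounded, and tend to zero as the distance from $l$ to the complement of $\Lambda$ grows. So $\sum_le_l^2=o(m)$. By the Cauchy–Schwarz inequality,

$$\sum_{n\notin\Lambda}(A\nu)_n\le\sum_{l\in\Lambda}\nu(Q_l)\,e_l=o(m).$$

Finally, (1) gives $\|A(\nu-\mu)\|_1\le sm+o(m)\le2sm$ for large $M$. ∎

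**Lemma 8.** *Properties (K1)–(K4) hold.*

*Proof.* A code at scale $1$ is determined by the numbers of atoms in the $m$ pixels and by the integer parts of the intensities. These are two lists of at most $Cm$ nonnegative integers with sum at most $Cm$, so there are at most $C^m$ choices. Each of the $pk$ coordinates has $r'/r$ refinements. This proves (K1).

By (10), the map $t\mapsto A\delta_t$ is bounded and Lipschitz into $\ell_1$. An admissible candidate has mass and number of atoms at most $Cm$. This proves (K2).

The probability in (K3) is at most the expected number of ordered $k$-tuples of distinct molecules in the prescribed cells. If $\varpi$ bounds the density of the intensities, this expectation is at most $(\alpha\varpi r^p)^k$, and $k\le C_0m$.

The cells counted in (K4) lie in an $\ell_1$-ball of radius $(C'\theta m+q)r\le2C'\theta mr$. Comparing volumes, their number is at most $(4C'\theta m)^q/q!\le\theta^qe^{4C'm}$. ∎
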